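\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Rates over All Mechanisms\\ for Linear Regression with Strategic Data Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression from $n$ agents who pay for the precision of their data and all benefit from one published estimate. Roussillon, Gast, Loiseau and Mertikopoulos showed that, if precision $\ell$ costs $\ell^p$, free-riding slows the mean squared error of generalized least squares (GLS) to $n^{-(p-1)/(p+1)}$. We determine what an analyst who cannot verify precisions or responses can achieve with an arbitrary randomized, interactive mechanism. For smooth priors and under a finite-moment condition, the error at every equilibrium is at least of order $n^{-2(p-1)/(2p+1)}$. In particular, with linear costs no mechanism is consistent. In the Gaussian model this rate is attained for every $p>1$, and we find the exact constant in dimension one and for a natural family of priors in every dimension. The GLS rate turns out to be a barrier for unbiased and for calibrated estimates, so the improvement requires deliberate bias. For $p\le 5/2$ and general smooth priors and noise, a rescaled average of binary votes attains the optimal rate at every equilibrium.
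\end{abstract}

\section{Introduction}

An analyst wants to learn a vector $\beta\in\R^d$ from $n$ observations
\begin{equation}\label{eq:linear}
y_i=x_i^\top\beta+\varepsilon_i ,
\end{equation}
where the errors are independent and $\varepsilon_i$ has variance $1/\lambda_i$. When the precisions $\lambda_i$ are exogenous and of constant order, generalized least squares (GLS) has mean squared error of order $1/n$. For smooth noise, information inequalities show that no estimator has a better rate.

Now suppose that each precision is chosen by an agent who pays for it, in effort or in privacy, and whose only reward is the accuracy of the published model. Accuracy is then a public good, and each agent contributes less as the population grows. Roussillon, Gast, Loiseau and Mertikopoulos \cite{RGLM} quantified this effect. If precision $\ell$ costs $\ell^p$, the equilibrium error of GLS is of order $n^{-(p-1)/(p+1)}$. With linear costs it does not vanish. They reach the same conclusion for ordinary least squares, and Gast et al.\ \cite{GILR} show that other linear unbiased estimators gain at most a constant factor.

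These results concern particular estimators. The analyst could also cross-check reports, degrade the estimate when they disagree, or question the agents one at a time. Each such choice changes the game, and hence the data, so classical lower bounds do not limit what it can achieve. This leaves two questions. \emph{Is the degradation a defect of least squares, or does every procedure suffer from it? And what is the best rate at which one can learn from strategic sources?}

\paragraph{Our contributions.}
We answer both questions for an analyst who can verify neither the precisions nor the responses. The analyst may commit to any finite communication protocol and any rule for computing the estimate. As in \cite{RGLM}, agents evaluate the error matrix through a scalarization of degree $q$, where $q=1$ for the mean squared error. Under the assumptions of Section~\ref{sec:setup}, we prove the following.
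\begin{enumerate}
\item \emph{The degradation is unavoidable.} For every mechanism, the equilibrium estimation cost is at least of order
\[
n^{-q\frac{p-1}{p+q-1/2}} .
\]
With linear costs, no mechanism is consistent (Theorem~\ref{thm:main}).
\item \emph{This rate is optimal, and GLS misses it by a power of $n$.} In the Gaussian model it is attained for all $p>1$ by an over-regularized ridge estimator with a cross-check, at an exact truthful equilibrium. Unbiased and calibrated estimates cannot beat the GLS rate $n^{-q(p-1)/(p+q)}$, however they are produced (Theorem~\ref{thm:main}). For the mean squared error, an optimal design problem gives bounds on the leading constant. They coincide when $d=1$ and for a natural family of priors in every dimension (Theorem~\ref{thm:constant}).
\item \emph{Voting is optimal.} For the mean squared error and $1<p\le5/2$, a rescaled average of binary votes attains the optimal rate at \emph{every} equilibrium. It depends only on $n$ and $p$ (Theorem~\ref{thm:vote}).
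\end{enumerate}
We also show that, with linear costs, the total precision stays bounded in any regression problem with bounded regression function and bounded loss, even if the analyst has a fixed budget for payments (Theorem~\ref{thm:general}).

The lower bounds come from a symmetry. An agent can lower her precision by a factor $t^2$ and multiply her response by $t$, which leaves its noise level unchanged. If all agents do so, the analyst sees exactly what equilibrium play would produce under the parameter $t\beta$. No cross-check can tell the two apart. To first order, the effect of this joint deviation on the public good is the sum of the effects of the $n$ unilateral deviations. The sum of all agents' marginal incentives is therefore limited by the harm of mistaking $\beta$ for $t\beta$, which can be bounded in terms of the estimation error alone (Theorem~\ref{thm:incentive}).

\paragraph{Related work.}
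The linear regression game was introduced in \cite{IL} and developed in \cite{GILR,RGLM}. Other work on strategic data uses instruments that are absent from this game, namely payments \cite{CDP,HWB} or a different model for each agent \cite{KGJ,CZK}. Our cross-check borrows two of its ideas: the quadratic comparison with peers of Cai, Daskalakis and Papadimitriou \cite{CDP}, and the noise that grows with disagreement of Chen, Zhu and Kandasamy \cite{CZK}. Here the same noise has to be imposed on everyone. Strategyproof regression \cite{HPMTC} addresses a different conflict, in which agents want the fit to be close to their own points.

In economics, Martinelli \cite{Martinelli} for majority voting and Burguet and Vives \cite{BV} for social learning found that information aggregation depends on the cost of the first units of information. Both study a fixed institution, whereas our impossibility result covers all mechanisms. Li \cite{Li} showed that committing to a conservative decision rule mitigates free-riding in a committee. Gerardi and Yariv \cite{GY} and Gershkov and Szentes \cite{GS} also find that ex post inefficient rules can be optimal, and Szalay \cite{Szalay} shows that restricting an adviser to extreme options encourages effort. Our mechanisms rest on the same intuition. What we add is that it changes the convergence rate, and by exactly how much. Finally, Theorem~\ref{thm:general} uses an orthogonality argument familiar from the study of influence and moral hazard in large groups \cite{FLP,AS,SW}.

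\section{Problem setup and assumptions}\label{sec:setup}

\paragraph{The linear regression game with a general mechanism.}
There are $n$ agents, with attribute vectors $x_i$ drawn i.i.d.\ from a law $\mu$ on $\X\subset\R^d$. The parameter $\beta$ is drawn independently from a prior density $\pi$. A prior is needed because the error of a general estimator, unlike that of GLS, depends on $\beta$. Agent $i$ takes one measurement. She chooses a precision $\lambda_i\in[0,\lambda_{\max}]$, pays the \emph{provision cost} $c_i(\lambda_i)$, and privately observes
\begin{equation}\label{eq:signal}
z_i=\sqrt{\lambda_i}\,x_i^\top\beta+\xi_i .
\end{equation}
The $\xi_i$ are i.i.d.\ with density $f$, mean zero and variance one, and are independent of $\beta$ and the attributes. For $\lambda_i>0$, this amounts to observing $y_i=z_i/\sqrt{\lambda_i}$ as in \eqref{eq:linear}. The cap $\lambda_{\max}\in(0,\infty)$ is arbitrary, and our lower bounds do not depend on it.

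A \emph{mechanism} is a protocol to which the analyst commits. The analyst sees all attributes, while agent $i$ initially sees only $x_i$. The analyst may randomize and exchange arbitrary private messages with the agents for finitely many rounds. Each agent is called once to measure, at a time that may depend on earlier messages. At the end, the analyst publishes one estimate $\hat\beta\in\R^d$. A strategy $\sigma_i$ specifies the precision and the messages of agent $i$ as measurable functions of what she has seen and of a private random seed. She is free to lie.

\paragraph{Estimation cost and equilibria.}
Let $e=\beta-\hat\beta$, and define the \emph{error matrix} and the \emph{shrinkage matrix}
\[
V=\E[ee^\top],\qquad B=\E[e\beta^\top].
\]
The \emph{estimation cost} is $F(V)$ for a scalarization $F$, and it is infinite if $\E|e|^2=\infty$. Agent $i$ minimizes
\[
J_i(\sigma)=\E[c_i(\lambda_i)]+F(V).
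\]
An \emph{equilibrium} is a Nash equilibrium of this game.

For $t\in(0,1]$, the \emph{rescaled strategy} $\sigma_i^t$ runs $\sigma_i$ with one change. When $\sigma_i$ prescribes the precision $\ell$, the agent buys $t^2\ell$ and passes the outcome $z_i$ to $\sigma_i$ as though it had precision $\ell$. For $t\in(0,1]^n$, we write $\E_t$ for the expectation under $(\sigma_1^{t_1},\dots,\sigma_n^{t_n})$. An equilibrium is \emph{regular} if
\[
\sup_{t\in[1-\epsilon,1]^n}\E_t|\hat\beta|^4<\infty\quad\text{for some }\epsilon>0 .
\]
No uniformity in $n$ is required. In particular, every equilibrium of a mechanism with bounded output is regular, however large the bound. The condition excludes schemes in which arbitrarily small deviations cause an infinite expected loss. We study
\[
\OPT_n=\inf\{F(V):\text{ all mechanisms for $n$ agents and all their regular equilibria}\}.
\]

\begin{remark}
Hidden precision is what makes the question nontrivial. An analyst who could verify precisions could withhold the estimate unless everyone chose a small fixed $\ell_0$. This group penalty, in the manner of \cite{Holmstrom}, would restore the exogenous rate.
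\end{remark}

\paragraph{Technical assumptions.}
The following hold throughout, unless stated otherwise.

\begin{assumption}\label{a:design}
The set $\X$ is finite and does not contain $0$, $\mu$ has full support, and $\E[xx^\top]\succ0$.
\end{assumption}

\begin{assumption}\label{a:F}
On positive semidefinite matrices, $F$ is continuous, convex, strictly increasing and homogeneous of degree $q\ge1$. It is differentiable at positive definite matrices.
\end{assumption}

\begin{assumption}\label{a:cost}
Each $c_i$ is $C^1$ with $c_i(0)=0$. There are $p\ge1$ and $\underline c,\overline c>0$, independent of $i$ and $n$, such that $\underline c\,\ell^{p-1}\le c_i'(\ell)\le\overline c\,\ell^{p-1}$ on $(0,\lambda_{\max}]$.
\end{assumption}

\begin{assumption}\label{a:smooth}
The densities $f$ and $\pi$ are positive and $C^1$, with finite Fisher informations $\I=\int (f')^2/f$ and $\J=\E|\nabla\log\pi(\beta)|^2$. Moreover, $\E|\beta|^4<\infty$ and
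\[
\kappa:=d+\sup_{b\in\R^d}b^\top\nabla\log\pi(b)<\infty .
\]
\end{assumption}

Assumption~\ref{a:F} covers the trace and the squared Frobenius norm. Assumption~\ref{a:smooth} allows the prior to be any finite mixture of nondegenerate Gaussians, or a Student law with more than four degrees of freedom. The \emph{Gaussian model} is the case $\beta\sim N(0,\Sigma)$ with $\Sigma\succ0$, $\xi_i\sim N(0,1)$ and $c_i(\ell)=\ell^p$.

We write $\tau^2=\E|\beta|^2$, and $\|\cdot\|$ is the Frobenius norm on matrices. Unspecified constants may depend on the objects in Assumptions~\ref{a:design}--\ref{a:smooth}. They never depend on $n$, the mechanism or the equilibrium.

\section{Preliminaries and first results}

For any strategy profile, define the total precision and the information matrix
\[
\Lambda=\sum_i\E[\lambda_i],\qquad M=\sum_i\E[\lambda_ix_ix_i^\top].
\]
Let $\psi=-f'/f$. We need two standard statistical facts, adapted to interactive protocols. The first is the van Trees inequality \cite{GL}. The second is differentiability in quadratic mean \cite{IH}. All proofs are in Appendix~\ref{app:proofs}.

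\begin{lemma}\label{lem:info}
Let $S_0=\nabla\log\pi(\beta)$ and $S=\sum_i\sqrt{\lambda_i}\,x_i\psi(\xi_i)$. For every profile with $\E|e|^2<\infty$,
\[
\E[S\mid\beta]=0,\qquad \E[SS^\top]=\I M,\qquad \E[e(S_0+S)^\top]=-I .
\]
Consequently, $V\succ0$ and $(\tr V)(\J+\I\tr M)\ge d^2$.
\end{lemma}

\begin{lemma}\label{lem:diff}
Let $T_i=\sqrt{\lambda_i}\,(x_i^\top\beta)\,\psi(\xi_i)$. Let $Y$ be a function of $\beta$ and of the mechanism's outputs such that $\E_tY^2$ is bounded on $[1-\epsilon,1]^n$. As $t\to\one$ in this cube,
\[
\E_tY=\E Y+\sum_i(t_i-1)\,\E[YT_i]+o(|t-\one|).
\]
\end{lemma}

The scores $T_i$, taken in the order of measurement, are orthogonal. This already limits the total effort, without any use of linearity.

\begin{theorem}\label{thm:general}
Replace $x_i^\top\beta$ in \eqref{eq:signal} by $h(x_i)$, where $h:\X\to[-1,1]$ is a random function with an arbitrary prior. Suppose that the mechanism outputs a public decision $D$ and payments $P_i$ that always satisfy $\sum_i|P_i|\le\mathcal B$. Suppose that agent $i$ minimizes $\E[c_i(\lambda_i)+L(D,h)-P_i]$ for a loss $L$ with values in $[0,1]$. Then every equilibrium satisfies
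\[
\Lambda^{2p-1}\le\frac{\I\,(1+\mathcal B)^2}{4\,\underline c^{\,2}}\;n^{2p-2}.
\]
\end{theorem}

With a fixed budget, the total precision is thus $o(n)$ for every $p$, and it is bounded when costs are linear. Finding the optimal rate requires a finer bound, to which we now turn.

\section{Conditions for equilibrium}

\paragraph{A necessary condition for all mechanisms.}
The next theorem bounds the agents' total marginal expenditure by the error of the estimate. Neither $n$ nor the mechanism appears on its right-hand side.

\begin{theorem}\label{thm:incentive}
At every regular equilibrium of every mechanism,
\begin{equation}\label{eq:incentive}
\sum_{i=1}^n\E[\lambda_ic_i'(\lambda_i)]\;\le\;\tr\big(\nabla F(V)\,B\big)+\frac{\kappa q}{2}\,F(V).
\end{equation}
\end{theorem}

\begin{proof}[Sketch of proof]
No agent gains by rescaling her strategy. By Lemma~\ref{lem:diff}, the sum of these $n$ first-order conditions involves only the derivative of $V$ under a common rescaling. A common rescaling is equivalent to replacing $\beta$ by $t\beta$ in the data, so a change of variables in the prior bounds this derivative.
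\end{proof}

For the mean squared error, \eqref{eq:incentive} reads
\[
\sum_i\E[\lambda_ic_i'(\lambda_i)]\le\E[\beta^\top(\beta-\hat\beta)]+\frac\kappa2\,\E|\beta-\hat\beta|^2 .
\]
If the estimate is \emph{unbiased} at equilibrium, meaning $\E[\hat\beta\mid\beta]=\beta$, then $B=0$. If it is \emph{calibrated}, meaning $\E[\beta\mid\hat\beta]=\hat\beta$, then $B=V$. Every posterior mean is calibrated. We say that an equilibrium has \emph{low bias} if $\|B\|\le\tr V$, which covers both cases. In general, we only have $\|B\|\le\tau\sqrt{\tr V}$. Indeed, shrinking an accurate estimate by a factor $1-\delta$ adds order $\delta^2$ to the error but order $\delta$ to the available incentives.

\paragraph{A sufficient condition: shrinkage with a cross-check.}
Shrinkage alone is not enough, since agents would undo it by inflating their reports. We deter this by adding noise that grows with their disagreement.

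Consider the Gaussian model with $n\ge2$. The mechanism has five parameters: weights $a:\X\to(0,\infty)$, a shrinkage level $\delta>0$, target precisions $\lambda:\X\to(0,\lambda_{\max}]$, a matrix $Z\succ0$, and sensitivities $\eta:\X\to[0,1]$. Put
\[
H=\E[a(x)xx^\top],\qquad W=(H+\delta\Sigma^{-1})^{-1},\qquad\alpha(x)=\frac{a(x)}{n-1}.
\]
The agents measure simultaneously and each reports a number $m_i$. The analyst secretly splits each group of agents with the same attribute into uniformly random pairs, leaving at most one agent of the group unpaired. The analyst then draws an independent $\zeta\sim N(0,Z)$ and publishes
\begin{equation}\label{eq:mechanism}
\hat\beta=\sum_i\alpha(x_i)Wx_im_i+\sqrt Q\,\zeta,\qquad
Q=\prod_{\text{pairs }\{i,j\}}\Big(1-\eta(x_i)+\eta(x_i)\frac{\lambda(x_i)}2(m_i-m_j)^2\Big).
\end{equation}
In the \emph{truthful profile}, agent $i$ chooses $\lambda(x_i)$ and reports $m_i=y_i$. Then $\E Q=1$, so $V=V_0+Z$, where $V_0$ is the error matrix of the ridge estimator $\sum_i\alpha(x_i)Wx_iy_i$.

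\begin{proposition}\label{prop:truthful}
Let $G=\nabla F(V_0+Z)$, $s(x)=x^\top\Sigma x$ and $g(x)=x^\top WGWx$. Let $\varpi(x)$ be the probability that an agent with attribute $x$ is paired. Suppose that, at every $x\in\X$,
\begin{gather}
p\lambda^p=\alpha g\,(\delta-\alpha s),\label{eq:foc}\\
\alpha\le\lambda(\delta-\alpha s)\qquad\text{and}\qquad 2p\lambda^p\le\varpi\tr(GZ).\label{eq:feasible}
\end{gather}
Then, for a suitable $\eta$, the truthful profile is a regular equilibrium of \eqref{eq:mechanism}.
\end{proposition}

\begin{proof}[Sketch of proof]
The product form of $Q$ makes the error matrix exactly quadratic in any one agent's report. Shrinkage pushes her to inflate the report, and the cross-check pushes her to deflate it. We choose $\eta$ so that the two effects cancel. After optimizing over reports, her problem is convex in the precision and is solved by the target $\lambda$.
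\end{proof}

\section{Asymptotic results}

\paragraph{The case of identical Gaussian agents.}
We begin with the mean squared error, for which the constants are explicit. Let $a_*$ solve the design problem
\begin{equation}\label{eq:design}
\rho=\min\Big\{\tr\big((\E[a(x)xx^\top])^{-1}\big):\ a\ge0,\ \E[a(x)^p]\le1\Big\},
\end{equation}
and let $H_*=\E[a_*(x)xx^\top]$. Up to scale, $a_*$ is the equilibrium allocation of precision under GLS \cite[Proposition~2]{RGLM}. Define
\[
K_p(u)=(2p+1)\Big[\frac pu\Big(\frac{\rho}{2p}\Big)^p\Big]^{\frac2{2p+1}},\qquad
\tilde\tau^2=\frac{\rho^2}{\tr(H_*^{-1}\Sigma^{-1}H_*^{-1})}.
\]

\begin{theorem}\label{thm:constant}
In the Gaussian model with $p>1$ and $F=\tr$,
\[
K_p(\tau)-o(1)\;\le\;n^{\frac{2(p-1)}{2p+1}}\,\OPT_n\;\le\;K_p(\tilde\tau)+o(1).
\]
If $\Sigma$ is proportional to $H_*^{-1}$, and in particular if $d=1$, then $\tilde\tau=\tau$ and
\[
\OPT_n\sim K_p(\tau)\,n^{-\frac{2(p-1)}{2p+1}} .
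\]
\end{theorem}

\begin{proof}[Sketch of proof]
By Theorem~\ref{thm:incentive}, a bias of norm $u$ supports a total provision cost of at most about $\tau u/p$. Lemma~\ref{lem:info} and \eqref{eq:design} turn this into a lower bound on the variance. We then minimize the sum of squared bias and variance over $u$. Mechanism \eqref{eq:mechanism} with $a=a_*$ realizes the same trade-off, with $\tilde\tau$ in place of $\tau$.
\end{proof}

The priors with $\Sigma\propto H_*^{-1}$ are the usual $g$-priors for the design $a_*$. In the mechanism that we construct, the squared bias is asymptotically a fraction $1/(2p+1)$ of the error. The added noise contributes a vanishing fraction, and $Q\to1$ in $L^2$, so the mechanism does not rely on rare, large penalties.

\paragraph{Main result: the optimal rate in the general case.}
We now allow any scalarization, prior, noise and heterogeneous costs that satisfy our assumptions.

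\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:design}--\ref{a:smooth}, there is a constant $k>0$ such that (i) and (ii) hold for every $n$ and every mechanism.
\begin{enumerate}
\item[(i)] Every regular equilibrium satisfies
\[
F(V)\ge k\,n^{-q\frac{p-1}{p+q-1/2}} .
\]
In particular, if $p=1$, then $\OPT_n\ge k$ for all $n$.
\item[(ii)] Every regular equilibrium with low bias satisfies
\[
F(V)\ge k\,n^{-q\frac{p-1}{p+q}} .
\]
\end{enumerate}
In the Gaussian model with $p>1$, both bounds are tight. For all large $n$, each is attained up to a constant factor by a truthful equilibrium of \eqref{eq:mechanism}, which has low bias in case (ii).
\end{theorem}

\begin{proof}[Sketch of proof]
By Lemma~\ref{lem:info}, an error $r=\tr V$ needs a total precision of order $1/r$. The left-hand side of \eqref{eq:incentive} is then at least of order $n^{1-p}r^{-p}$. The right-hand side is $O(r^{q-1/2})$ in general, and $O(r^q)$ under low bias. For tightness, we apply Proposition~\ref{prop:truthful} with $\delta$ of order $\sqrt r$ and $r$, respectively.
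\end{proof}

\paragraph{Optimality at every equilibrium.}
Mechanism \eqref{eq:mechanism} is tuned to the prior, and it may have other equilibria. A simpler way to stop agents from inflating their reports is to let them only vote. In the \emph{voting mechanism}, agents simultaneously report $m_i\in\{-1,1\}^d$, and the analyst publishes
\begin{equation}\label{eq:vote}
\hat\beta=\frac\Gamma n\sum_im_i,\qquad\Gamma=n^{\frac3{4p+2}} .
\end{equation}

\begin{theorem}\label{thm:vote}
Let $F=\tr$ and $1<p\le5/2$. In addition to Assumptions~\ref{a:design}--\ref{a:smooth}, suppose that $f$ is $C^2$ with $\int|f''|<\infty$. Then the voting mechanism has an equilibrium, and all its equilibria, pure or mixed, satisfy
\[
\E|\hat\beta-\beta|^2=\Theta\Big(n^{-\frac{2(p-1)}{2p+1}}\Big)
\]
with uniform constants.
\end{theorem}

\begin{proof}[Sketch of proof]
With precision of order $\Gamma^{-2}$, an agent can make her expected rescaled vote approximate any affine function of $\beta$ with bounded coefficients. Such deviations must be unprofitable. This bounds both the total provision cost and the affine part of the bias. The bound on the cost makes the precisions small, which in turn makes the bias nearly affine.
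\end{proof}

\paragraph{Comparison with GLS.}
For the mean squared error, the rates compare as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Provision cost & $\ell$ & $\ell^{3/2}$ & $\ell^2$ & $\ell^3$\\
\hline
GLS \cite{RGLM}, and the best rate with low bias & $1$ & $n^{-1/5}$ & $n^{-1/3}$ & $n^{-1/2}$\\
Best rate over all mechanisms & $1$ & $n^{-1/4}$ & $n^{-2/5}$ & $n^{-4/7}$\\
\hline
\end{tabular}
\end{center}
Part (ii) of Theorem~\ref{thm:main} is a counterpart of the approximate Aitken theorem of \cite{GILR} for nonlinear and interactive procedures. It also applies to an analyst who cannot commit to the final estimate and publishes the posterior mean. The gap between the two rows thus measures the value of committing to a biased estimate. The agents gain from it too, because in our construction each agent's provision cost is negligible relative to the estimation cost.

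\section{Concluding discussion}

When data cannot be verified and accuracy is a public good, the degradation found in \cite{RGLM} affects every mechanism. With linear costs, the error stays bounded away from zero. With superlinear costs, the optimal exponent is obtained from that of GLS by replacing the denominator $p+q$ with $p+q-1/2$, and reaching it requires bias.

The lower bounds use three features of the model: agents can rescale their responses, they share one loss, and each of them measures once. They do not cover certified responses or personalized estimates. The upper bounds assume that the published estimate is the one that is used, as when it sets a common policy.

Two questions about attainability remain open. For $p>5/2$, or for scalarizations other than the trace, we attain the optimal rate only in the Gaussian model and at one equilibrium. And when $\Sigma$ is not proportional to $H_*^{-1}$, the two constants in Theorem~\ref{thm:constant} differ.

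\appendix
\numberwithin{equation}{section}

\section{Notation table}

\begin{center}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\
\hline
$p,\ q$ & Degrees of the provision costs and of the scalarization $F$.\\
$\I,\ \J$ & Fisher informations of the noise and of the prior.\\
$\tau^2,\ \kappa$ & Second moment of the prior, and the constant of Assumption~\ref{a:smooth}.\\
$e,\ V,\ r$ & Error $\beta-\hat\beta$, error matrix $\E[ee^\top]$, and its trace.\\
$B,\ G$ & Shrinkage matrix $\E[e\beta^\top]$ and gradient $\nabla F(V)$.\\
$\Lambda,\ M$ & Expected total precision and information matrix.\\
$\E_t$ & Expectation when each agent $i$ rescales her strategy by $t_i$.\\
$\rho,\ a_*,\ H_*$ & Value, solution and information matrix of the design problem \eqref{eq:design}.\\
\hline
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{The law of a play}

Let $\omega$ collect the attributes and all random seeds. Write $h(x)=x^\top\beta$, except in Theorem~\ref{thm:general}, where $h$ is given. List the measurements in chronological order, breaking ties by index. The $k$-th is taken by agent $i_k$, whose strategy prescribes the precision $\ell_k$, and its outcome is $z_{(k)}$.

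Fix the mechanism and the profile $\sigma$. Then $i_k$ and $\ell_k$ are functions of $(\omega,z_{(1)},\dots,z_{(k-1)})$, and all outputs are functions of $(\omega,z)$, where $z=(z_{(1)},\dots,z_{(n)})$. \emph{Rescaling does not change these functions.} It changes only the density of $z$ given $(\omega,h)$, which becomes
\begin{equation}\label{eq:density}
\prod_{k=1}^nf\big(z_{(k)}-t_{i_k}\theta_k\big),\qquad\theta_k=\sqrt{\ell_k}\,h(x_{i_k}).
\end{equation}
We record three facts.

First, each noise $\xi_{i_k}$ is independent of $(\omega,h,z_{(1)},\dots,z_{(k-1)})$. Also, $\E\psi(\xi)=0$ and $\E\psi(\xi)^2=\I$. In chronological order, $S$ and $\sum_iT_i$ are therefore sums of martingale differences, conditionally on $h$.

Second, if agent $i$ alone rescales by $t$, the play is unchanged until she measures. Her prescribed precision keeps the same law, so her expected provision cost is $\E[c_i(t^2\lambda_i)]$. By dominated convergence,
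\begin{equation}\label{eq:costderivative}
\frac{d}{dt}\,\E[c_i(t^2\lambda_i)]\Big|_{t=1^-}=2\,\E[\lambda_ic_i'(\lambda_i)].
\end{equation}

Third, Assumption~\ref{a:cost} and Jensen's inequality give
\begin{equation}\label{eq:jensen}
\sum_i\E[\lambda_ic_i'(\lambda_i)]\ge\underline c\,n^{1-p}\Lambda^p .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:info}}

The first two identities follow from the martingale property. Let $P(\beta,z\mid\omega)$ be the product of $\pi(\beta)$ and \eqref{eq:density} at $t=\one$. It is $C^1$ in $\beta$, and $\nabla_\beta\log P=S_0+S$. Since $\hat\beta$ is a function of $(\omega,z)$,
\[
\partial_{\beta_l}(e_jP)=\big(\mathbf 1\{j=l\}+e_j(S_0+S)_l\big)P .
\]
By Cauchy--Schwarz, both $e_jP$ and this derivative are integrable. The derivative therefore integrates to zero along almost every line in direction $\beta_l$. This gives the third identity.

That identity rules out $u^\top e=0$ almost surely for any $u\ne0$, so $V\succ0$. Taking its trace and applying Cauchy--Schwarz gives
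\[
d^2\le\E|e|^2\;\E|S_0+S|^2=(\tr V)(\J+\I\tr M).
\]
\qed

\subsection{Proof of Lemma~\ref{lem:diff}}

We use only $\E\max_xh(x)^2<\infty$ and the assumptions on $f$. The proof thus also covers the setting of Theorem~\ref{thm:general}, with $T_i=\sqrt{\lambda_i}\,h(x_i)\psi(\xi_i)$.

Let $u=\sqrt f$. Since $\I<\infty$, we have $u'\in L^2(\R)$. For each $\theta$, the map $s\mapsto u(\cdot-s\theta)$ is then differentiable into $L^2(\R)$, with Lipschitz constant $|\theta|\,\|u'\|_2$. Put
\[
u_k^t=u(z_{(k)}-t_{i_k}\theta_k),\qquad R_k^t=\prod_{j\le k}u_j^t .
\]
Let $\mathcal H_k$ be the $L^2$ space of the product of the law of $(\omega,h)$ with Lebesgue measure on $\R^k$. We show by induction that $t\mapsto R_k^t\in\mathcal H_k$ is differentiable at $\one$, starting from $R_0^t=1$. Write
\[
R_k^t-R_k^{\one}=(R_{k-1}^t-R_{k-1}^{\one})\,u_k^t+R_{k-1}^{\one}\,(u_k^t-u_k^{\one}).
\]
Multiplication by $u_k^t$ is an isometry from $\mathcal H_{k-1}$ to $\mathcal H_k$. By dominated convergence, it converges strongly to multiplication by $u_k^{\one}$. The induction hypothesis then makes the first term linear in $t-\one$, up to $o(|t-\one|)$. For the second term, integrate over $z_{(k)}$ first. The $L^2(\R)$ norms of the difference quotients are dominated by $R_{k-1}^{\one}|\theta_k|\,\|u'\|_2\in\mathcal H_{k-1}$, so dominated convergence applies again.

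Hence $R^t:=R_n^t$ is differentiable at $\one$, with partial derivatives $\frac12T_iR^{\one}$. Finally,
\[
\E_tY-\E Y=\big\langle Y(R^t+R^{\one}),\,R^t-R^{\one}\big\rangle_{\mathcal H_n}.
\]
The functions $YR^t$ are bounded in $\mathcal H_n$ and converge pointwise to $YR^{\one}$, so they converge weakly. Substituting the expansion of $R^t-R^{\one}$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

No rescaling is profitable, so the left derivative of agent $i$'s cost at $t_i=1$ is nonpositive. By \eqref{eq:costderivative} and Lemma~\ref{lem:diff},
\[
2\,\E[\lambda_ic_i'(\lambda_i)]\le\E[(P_i-L)T_i].
\]
The martingale property gives $\E(\sum_iT_i)^2=\sum_i\E T_i^2\le\I\Lambda$. Moreover, $\sum_iP_i^2\le\mathcal B^2$. Summing over $i$ and using \eqref{eq:jensen} and Cauchy--Schwarz, we get
\[
2\,\underline c\,n^{1-p}\Lambda^p\le(1+\mathcal B)\sqrt{\I\Lambda},
\]
which rearranges to the claim. \qed

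\subsection{Proof of Theorem~\ref{thm:incentive}}

By Lemma~\ref{lem:info}, $V\succ0$, so $G=\nabla F(V)$ exists. It is positive semidefinite by monotonicity, and $\tr(GV)=qF(V)$ by homogeneity. Let $V(t)=\E_t[ee^\top]$. By regularity and $\E|\beta|^4<\infty$, Lemma~\ref{lem:diff} applies to the entries of $ee^\top$. Thus $V(t)$ is differentiable at $\one$, with partial derivatives that we denote by $V_i$.

\medskip\noindent\textbf{Step 1: unilateral rescaling.}
The left derivative of $J_i$ at $t_i=1$ is nonpositive, so $2\,\E[\lambda_ic_i'(\lambda_i)]\le-\tr(GV_i)$. Summing over $i$ and using joint differentiability,
\begin{equation}\label{eq:sumfoc}
2\sum_i\E[\lambda_ic_i'(\lambda_i)]\le\lim_{t\uparrow1}\frac{\tr\big(G\,(V(t\one)-V)\big)}{1-t},
\end{equation}
where $t$ is now a scalar.

\medskip\noindent\textbf{Step 2: common rescaling.}
The density \eqref{eq:density} with parameter $\beta$ and rescaling $t\one$ equals the density with parameter $t\beta$ and no rescaling. The substitution $b=t\beta$ gives
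\[
V(t\one)=\int\E\big[(b/t-\hat\beta)(b/t-\hat\beta)^\top\,\big|\,\beta=b\big]\;t^{-d}\pi(b/t)\,db ,
\]
where the conditional expectation refers to the equilibrium. By Assumption~\ref{a:smooth}, for $t<1$,
\[
\log\frac{\pi(b/t)}{\pi(b)}=\int_1^{1/t}(sb)^\top\nabla\log\pi(sb)\,\frac{ds}s\le(\kappa-d)\log\frac1t .
\]
Hence $t^{-d}\pi(b/t)\le t^{-\kappa}\pi(b)$. Since $\beta/t-\hat\beta=e+(1/t-1)\beta$, we obtain
\begin{align*}
V(t\one)&\preceq t^{-\kappa}\Big(V+(1/t-1)(B+B^\top)+(1/t-1)^2\,\E[\beta\beta^\top]\Big)\\
&=V+(1-t)(\kappa V+B+B^\top)+O((1-t)^2).
\end{align*}
The limit in \eqref{eq:sumfoc} is therefore at most $\kappa qF(V)+2\tr(GB)$. \qed

\subsection{Proof of Proposition~\ref{prop:truthful}}

At each $x$, define
\begin{equation}\label{eq:eta}
\gamma=p\lambda^{p+1}-\alpha^2g,\qquad\eta=\frac{2\gamma}{\varpi\lambda\tr(GZ)} .
\end{equation}
By \eqref{eq:foc}, $\gamma=\alpha g\,[\lambda(\delta-\alpha s)-\alpha]$. The two conditions in \eqref{eq:feasible} thus give $\eta\ge0$ and $\eta\le1$. Under rescalings of the truthful profile, $|\hat\beta|^4$ is bounded by a fixed polynomial in Gaussian variables, which gives regularity.

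Suppose that agent $i$ deviates and produces the error matrix $V'$. We may assume $\E m_i^2<\infty$, since otherwise her cost is infinite. By convexity,
\[
F(V')\ge F(V)+\tr\big(G(V'-V)\big).
\]
It is therefore enough to show that the truthful strategy minimizes $\E[\lambda_i^p]+\E[e^\top Ge]$. Condition on $x_i=x$ and on her seed, which fixes her precision $\ell$. Write $m=m_i$ and $\theta=x^\top\beta\sim N(0,s)$.

\medskip\noindent\textbf{Step 1: the ridge term.}
Given $\beta$, the other agents' terms in \eqref{eq:mechanism} are independent of $m$, and
\[
\E\Big[\beta-\sum_{j\ne i}\alpha(x_j)Wx_jy_j\,\Big|\,\beta\Big]=(I-WH)\beta=\delta W\Sigma^{-1}\beta .
\]
The report depends on $\beta$ only through $\theta$, and $\E[\beta\mid\theta]=\Sigma x\,\theta/s$. Up to a term that agent $i$ cannot affect, the ridge term thus contributes
\[
\alpha^2g\,\E m^2-2\,\frac{\alpha\delta g}s\,\E[m\theta]
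\]
to $\E[e^\top Ge]$.

\medskip\noindent\textbf{Step 2: the added noise.}
The noise contributes $\tr(GZ)\,\E Q$. Given $\beta$, the attributes and the pairing, the factors of $Q$ are independent, and those that do not involve $i$ have mean one. If $i$ is paired with $j$, then $\E(m-m_j)^2=\E(m-\theta)^2+1/\lambda$. The pairing is independent of $(m,\theta)$. By \eqref{eq:eta}, the contribution is $\gamma\,\E(m-\theta)^2$ plus a constant.

\medskip\noindent\textbf{Step 3: the best response.}
The agent minimizes $\ell^p+A_1\E m^2-2A_2\E[m\theta]$. By \eqref{eq:foc} and \eqref{eq:eta}, the coefficients are
\[
A_1=\gamma+\alpha^2g=p\lambda^{p+1},\qquad
A_2=\gamma+\frac{\alpha\delta g}s=p\lambda^p\,\frac{1+s\lambda}s .
\]
For a given $\ell$, the optimal report is
\[
m=\frac{A_2}{A_1}\,\E[\theta\mid z_i]=\frac{1+s\lambda}{\lambda}\cdot\frac{\sqrt\ell\,z_i}{1+s\ell},
\]
which equals $y_i$ when $\ell=\lambda$. The resulting value is
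\[
\ell^p-\frac{A_2^2}{A_1}\cdot\frac{s^2\ell}{1+s\ell},
\qquad\text{with derivative}\qquad
p\ell^{p-1}-p\lambda^{p-1}\Big(\frac{1+s\lambda}{1+s\ell}\Big)^2 .
\]
This derivative is increasing in $\ell$ and vanishes at $\ell=\lambda$. The truthful strategy is therefore a global best response. \qed

\medskip
We will also need the error of the truthful profile. Fix $a$ and let $\delta\to0$, so that $W\to H^{-1}$. The matrix $\Delta=\sum_i\alpha(x_i)Wx_ix_i^\top-WH$ satisfies $\E\Delta=WH/(n-1)$ and $\E\|\Delta\|^2=O(1/n)$. The error of the ridge estimator is
\[
(\delta W\Sigma^{-1}-\Delta)\beta-\sum_i\alpha(x_i)Wx_i\,\xi_i/\sqrt{\lambda(x_i)} .
\]
It follows that
\begin{equation}\label{eq:V0}
V_0=\delta^2W\Sigma^{-1}W+\frac n{(n-1)^2}\,W\,\E\Big[\frac{a(x)^2xx^\top}{\lambda(x)}\Big]W+O(1/n),\qquad B=\delta W+O(1/n).
\end{equation}
Finally, $\varpi(x)\to1$ for every $x$, because the size of each group tends to infinity in probability.

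\subsection{Proof of Theorem~\ref{thm:constant}}

For $w>0$, put
\[
\Phi_w(u)=u^2+\rho\,n^{-\frac{p-1}p}\Big(\frac p{wu}\Big)^{1/p}.
\]
At the minimum over $u>0$, the second term equals $2p$ times the first. This gives
\begin{equation}\label{eq:Phi}
\min_{u>0}\Phi_w(u)=K_p(w)\,n^{-\frac{2(p-1)}{2p+1}},
\end{equation}
and the minimizer is of order $n^{-(p-1)/(2p+1)}$.

\medskip\noindent\textbf{Lower bound.}
It suffices to consider a sequence of regular equilibria with $r=\tr V\to0$. Let $\bar e=\E[e\mid\beta]$ and $u^2=\E|\bar e|^2$, so that $r=u^2+\E|e-\bar e|^2$. Let $C=\sum_i\E\lambda_i^p$. Since $\tr B=\E[\bar e^\top\beta]\le\tau u$, Theorem~\ref{thm:incentive} gives
\begin{equation}\label{eq:Cbound}
pC\le\tau u',\qquad\text{where }u'=u+\frac{\kappa r}{2\tau}.
\end{equation}
As $u\le\sqrt r$, we have $u'^2=u^2+o(r)$.

By Lemma~\ref{lem:info}, the matrix $A=-\E[(e-\bar e)S^\top]$ equals $I+\E[eS_0^\top]$. Hence $\|A-I\|\le\sqrt{r\J}\to0$. In particular, $A$ is eventually invertible, and so is $\E[SS^\top]=M$ (here $\I=1$). Projecting $e-\bar e$ on the coordinates of $S$ yields
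\[
\E|e-\bar e|^2\ge\tr(AM^{-1}A^\top)\ge(1-o(1))\tr(M^{-1}).
\]
Let $\bar\lambda(x)=\frac1n\sum_i\E[\lambda_i\mid x_i=x]$. Then $M=n\,\E[\bar\lambda(x)xx^\top]$, and $\E[\bar\lambda(x)^p]\le C/n$ by Jensen's inequality. So $(n/C)^{1/p}\bar\lambda$ is feasible in \eqref{eq:design}, and
\[
\tr(M^{-1})\ge\rho\,n^{-\frac{p-1}p}C^{-1/p}.
\]
Combining these bounds with \eqref{eq:Cbound} gives $r\ge(1-o(1))\,\Phi_\tau(u')$. We conclude by \eqref{eq:Phi}.

\medskip\noindent\textbf{Upper bound.}
The Karush--Kuhn--Tucker conditions for \eqref{eq:design} give a multiplier $\rho'$ such that $|H_*^{-1}x|^2\le\rho'a_*(x)^{p-1}$, with equality where $a_*(x)>0$. Since $x\ne0$ and $p>1$, $a_*$ is positive everywhere. Multiplying by $a_*(x)$ and averaging shows that $\rho'=\rho$. Thus
\begin{equation}\label{eq:kkt}
|H_*^{-1}x|^2=\rho\,a_*(x)^{p-1}\qquad\text{for all }x\in\X .
\end{equation}
Let $u$ minimize $\Phi_{\tilde\tau}$, and take
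\[
a=a_*,\qquad\delta=\tilde\tau u/\rho,\qquad Z=\frac{\delta^2}{\log n}\,I .
\]
Then $\delta\to0$ and $n\delta^2\to\infty$. Here $G=I$, and we define $\lambda$ by \eqref{eq:foc}. By \eqref{eq:kkt},
\[
\lambda(x)\sim a_*(x)\Big(\frac{\rho\delta}{pn}\Big)^{1/p}\to0 .
\]
In particular, $n\lambda(x)$ is of order $\delta^{-2}$, so $n\lambda\delta\to\infty$. Also, $\lambda^p/\tr Z=O(\log n/(n\delta))\to0$. Hence \eqref{eq:feasible} holds for large $n$, and Proposition~\ref{prop:truthful} applies. By \eqref{eq:V0},
\[
\tr V\sim\delta^2\tr(H_*^{-1}\Sigma^{-1}H_*^{-1})+\frac\rho n\Big(\frac{pn}{\rho\delta}\Big)^{1/p}=\Phi_{\tilde\tau}(u),
\]
which proves the upper bound. If $\Sigma=cH_*^{-1}$, then $\tilde\tau^2=c\rho=\tr\Sigma=\tau^2$.

To justify the comment after the theorem, note that $\max_x\eta(x)=O(\log n/(n\delta))=o(n^{-1/2})$. Thus $\E Q^2\le(1+2\max_x\eta(x)^2)^{n/2}\to1$, while $\E Q=1$. \qed

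\subsection{Proof of Theorem~\ref{thm:main}}

Let $\nu=1/2$ in case (i) and $\nu=1$ in case (ii). We first note three consequences of Assumption~\ref{a:F}, for $V\succ0$ and $r=\tr V$.
\begin{itemize}
\item The ratio $F(V)/r^q$ lies between two positive constants. Indeed, $F$ is continuous and positive on the compact set of positive semidefinite matrices of trace one.
\item We have $\tr\nabla F(V)\le2^qF(I)\,r^{q-1}$. Indeed, $r\tr\nabla F(V)\le F(V+rI)\le F(2rI)$ by convexity and monotonicity.
\item We have $\nabla F(V)\succ0$. Indeed, $\epsilon\,u^\top\nabla F(V)u\ge F(V)-F(V-\epsilon uu^\top)>0$ for $u\ne0$ and small $\epsilon>0$.
\end{itemize}

\noindent\textbf{Lower bounds.}
If $r\ge1/(2\J)$, then $F(V)$ is bounded below by a constant and we are done. Otherwise, Lemma~\ref{lem:info} gives $r\,\I\tr M\ge1/2$, so
\[
\Lambda\ge\frac1{2\,\I\,r\max_x|x|^2}.
\]
In case (i), $\|B\|\le\tau\sqrt r$ and $r$ is bounded. In case (ii), $\|B\|\le r$. In both cases, the right-hand side of \eqref{eq:incentive} is $O(r^{q-1+\nu})$. With \eqref{eq:jensen}, this gives
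\[
n^{1-p}r^{-p}=O(r^{q-1+\nu}).
\]
So $r$ is at least a constant times $n^{-(p-1)/(p+q-1+\nu)}$. Since $F(V)$ is of order $r^q$, both bounds follow.

\medskip\noindent\textbf{Tightness.}
Consider the Gaussian model with $p>1$, and take $a\equiv1$. Fix $\epsilon>0$ such that $\epsilon\|H^{-1}\|<1/2$ and $\epsilon^2\|H^{-1}\Sigma^{-1}H^{-1}\|<1/4$. For a constant $L$ to be chosen, set
\[
v=L\,n^{-\frac{p-1}{p+q-1+\nu}},\qquad\delta=\epsilon v^\nu,\qquad G=\nabla F(vI)=v^{q-1}\nabla F(I).
\]
Then $v\to0$ and $nv\to\infty$, so $\alpha s=o(\delta)$. Define $\lambda$ by \eqref{eq:foc} with this $G$. We get
\[
\lambda(x)^p\sim g_0(x)\,\frac{v^{q-1+\nu}}n,\qquad\text{where }g_0(x)=\frac\epsilon p\,x^\top H^{-1}\nabla F(I)H^{-1}x>0 .
\]
Thus $\lambda(x)\to0$ and $(nv\lambda(x))^p\to g_0(x)L^{p+q-1+\nu}$. Choose $L$ so large that, for all $x$,
\[
\lim_n nv\lambda(x)>\max\{1/\epsilon,\ 8\|H^{-1}\|\}.
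\]
For large $n$, the three terms of $V_0$ in \eqref{eq:V0} then have norms at most $v/4$, $v/8$ and $v/8$. Hence $Z:=vI-V_0\succeq vI/2$. With this choice of $Z$, we have $V=vI$, so $G$ is indeed the gradient required in Proposition~\ref{prop:truthful}.

It remains to check \eqref{eq:feasible} for large $n$. The first condition holds because
\[
\lambda(\delta-\alpha s)/\alpha\sim n\lambda\delta\ge\epsilon\,nv\lambda ,
\]
and the last quantity has a limit greater than one. The second holds because $\lambda^p=o(v^q)$, while $\tr(GZ)\ge v^q\tr\nabla F(I)/2$ and $\varpi\to1$.

The truthful profile is therefore a regular equilibrium, with $F(V)=v^qF(I)$. When $\nu=1$, \eqref{eq:V0} gives $\|B\|\le v\le\tr V$ for large $n$, so this equilibrium has low bias. \qed

\subsection{Proof of Theorem~\ref{thm:vote}}

Let $\epsilon_n=n^{-(p-1)/(2p+1)}$. The choice of $\Gamma$ in \eqref{eq:vote} gives
\begin{equation}\label{eq:scales}
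\Gamma^2/n=\epsilon_n^2,\qquad n\Gamma^{-2p}=\epsilon_n,\qquad1/\Gamma\le\epsilon_n .
\end{equation}
The last inequality is where we use $p\le5/2$.

We work in $L^2(\pi;\R^d)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_\pi$. Let $\mathcal A$ be its subspace of affine functions. Define
\[
\varphi_i(b)=\Gamma\,\E[m_i\mid\beta=b],\qquad\bar\varphi=\frac1n\sum_i\varphi_i,\qquad g=\mathrm{id}-\bar\varphi .
\]
The votes are independent given $\beta$, so
\begin{equation}\label{eq:voterisk}
r=\|g\|_\pi^2+\frac1{n^2}\sum_i\big(d\,\Gamma^2-\|\varphi_i\|_\pi^2\big)\le\|g\|_\pi^2+d\,\epsilon_n^2 .
\end{equation}

\noindent\textbf{Step 1: an equilibrium exists.}
Consider strategies given by a precision $\lambda_i(x)$ and a mean vote $w_i(x,\cdot)\in L^\infty(\R;[-1,1]^d)$ for each $x$. With the weak-$*$ topology on the mean votes, they form a compact metrizable set. For such a strategy,
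\[
\varphi_i(b)=\Gamma\sum_x\mu(x)\int w_i(x,z)\,f\big(z-\sqrt{\lambda_i(x)}\,x^\top b\big)\,dz .
\]
For each $b$, this is continuous in the strategy, because translation is continuous in $L^1(\R)$. By \eqref{eq:voterisk} and bounded convergence, the potential $\sum_i\E[c_i(\lambda_i)]+r$ is continuous, so it has a minimizer. No deviation within this set is profitable at a minimizer. Any other strategy is a mixture of such strategies, and $J_i$ is an expectation. The minimizer is therefore an equilibrium.

\medskip\noindent\textbf{Step 2: imprecise agents respond almost affinely.}
For any $w:\R\to[-1,1]^d$, the second derivative of $\theta\mapsto\int w(z)f(z-\theta)\,dz$ has norm at most $\sqrt d\int|f''|$. Expand to first order at $0$, put $\theta=\sqrt{\lambda_i}\,x_i^\top b$, and average over the attribute and the seed. Since $\E|\beta|^4<\infty$, every strategy satisfies
\begin{equation}\label{eq:affine}
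\operatorname{dist}(\varphi_i,\mathcal A)=O(\Gamma\,\E\lambda_i).
\end{equation}

\noindent\textbf{Step 3: affine responses are cheap.}
Let $\varphi(b)=Ab+b_0$ with $\|\varphi\|_\pi\le\tau+1$. Its coefficients are bounded by a constant, since $\mathcal A$ is finite-dimensional and $\pi>0$. Put $\chi(z)=\mathbf 1\{z>0\}-\Pr(\xi>0)$, so that $\E\chi(\theta+\xi)=f(0)\,\theta+O(\theta^2)$ for all $\theta$.

Consider the strategy that chooses the precision $(L/\Gamma)^2$ and casts a random vote with mean
\[
\frac{b_0}\Gamma+\frac{A\,(\E[xx^\top])^{-1}x_i\,\chi(z_i)}{Lf(0)} .
\]
For a large enough constant $L$ and all large $n$, this mean lies in $[-1,1]^d$ and the precision is feasible. The response of this strategy is $\varphi'(b)=\varphi(b)+O(|b|^2/\Gamma)$. By \eqref{eq:scales}, $\|\varphi'-\varphi\|_\pi=O(\epsilon_n)$, and the provision cost is $O(\epsilon_n/n)$. Both bounds are uniform in $\varphi$.

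\medskip\noindent\textbf{Step 4: the bias at equilibrium.}
Fix any equilibrium and let $C=\sum_i\E[c_i(\lambda_i)]$. Suppose that agent $i$ switches to the strategy of Step 3. By the identity in \eqref{eq:voterisk}, $r$ increases by at most
\[
-\frac2n\langle g,\varphi'-\varphi_i\rangle+\frac{5d\,\Gamma^2}{n^2}.
\]
None of these $n$ deviations is profitable. Summing the corresponding inequalities and using \eqref{eq:scales}, we find a constant $K$ such that
\begin{equation}\label{eq:variational}
C+2\langle g,\varphi-\bar\varphi\rangle\le K\epsilon_n(1+\|g\|_\pi)\qquad\text{for all }\varphi\in\mathcal A\text{ with }\|\varphi\|_\pi\le\tau+1 .
\end{equation}

First take $\varphi=\mathrm{id}$. Then $C+2\|g\|_\pi^2\le K\epsilon_n(1+\|g\|_\pi)$, so $\|g\|_\pi=O(1)$ and $C=O(\epsilon_n)$. By Assumption~\ref{a:cost} and Jensen's inequality,
\[
\frac1n\sum_i\E\lambda_i=O\big((\epsilon_n/n)^{1/p}\big)=O(\Gamma^{-2}).
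\]
Let $g_{\mathcal A}$ be the orthogonal projection of $g$ on $\mathcal A$. Averaging \eqref{eq:affine} over $i$ gives $\|g-g_{\mathcal A}\|_\pi=O(1/\Gamma)=O(\epsilon_n)$.

Next, if $g_{\mathcal A}\ne0$, take $\varphi=\mathrm{id}+g_{\mathcal A}/\|g_{\mathcal A}\|_\pi$ in \eqref{eq:variational}. Then $\langle g,\varphi-\bar\varphi\rangle=\|g\|_\pi^2+\|g_{\mathcal A}\|_\pi$, so $\|g_{\mathcal A}\|_\pi=O(\epsilon_n)$.

Hence $\|g\|_\pi=O(\epsilon_n)$, and $r=O(\epsilon_n^2)$ by \eqref{eq:voterisk}. The output of the mechanism is bounded, so all its equilibria are regular. Theorem~\ref{thm:main}(i) gives the matching lower bound. \qed

\end{document}
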